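# THE OPTIMAL DETERMINISTIC TRADE-OFF BETWEEN OPERATOR AND SUBGRADIENT EVALUATIONS FOR LIPSCHITZ SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split feasibility problem for level sets of two Lipschitz convex functions on infinite-dimensional Hilbert spaces, with known Lipschitz constants and a known bound on the norm of a solution. A relaxed CQ method spends three resources: subgradients of the first function, subgradients of the second, and applications of the linear operator or its adjoint. For every prescribed bound on the singular values of the operator, we determine, up to universal constants, all triples of budgets with which a deterministic method can reach given tolerances. The first resource does not interact with the others, but the other two compete. For polynomially decaying singular values, their optimal orders cannot be attained together. One algorithm, which needs no prior information on the operator, attains the whole trade-off. With suitable restarts, it converges strongly to the minimum-norm solution.

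**Keywords.** Hilbert space; Oracle complexity; Relaxed CQ algorithm; Split feasibility problem; Strong convergence.

## 1. Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces $H_1$ and $H_2$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q, \tag{1.1}$$

where $C\subset H_1$ and $Q\subset H_2$ are closed and convex. We write $S$ for its solution set and $\bar z=P_S(0)$ for the solution of least norm. Byrne's CQ algorithm [2] treats (1.1) by projecting onto $C$ and $Q$. These projections are usually unavailable when

$$C=\{x\in H_1: c(x)\le 0\},\qquad Q=\{y\in H_2: q(y)\le 0\} \tag{1.2}$$

for convex functions $c$ and $q$. Yang's relaxed CQ algorithm [3] therefore projects onto half-spaces $C_k\supset C$ and $Q_k\supset Q$ obtained by linearizing $c$ and $q$.

Much later work has tried to make this algorithm faster and easier to use. López *et al.* [4] removed the need to know $\|A\|$, and Dang *et al.* [5] added inertia. Gibali *et al.* [6] obtained strong convergence for the scheme

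$$\left[\begin{array}{l} w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ v^k=P_{C_k}\big(w^k-\lambda_kA^*(I-P_{Q_k})Aw^k\big),\\ x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k.\end{array}\right. \tag{1.3}$$

Li, Wang and Yu [7] proved that (1.3) converges to $\bar z$ under two further sets of conditions, and reported experiments in which their parameters were faster. This raises the question of how fast any method using the same information can be. An iteration of (1.3) consists of three kinds of calls, whose costs may be very different:

- a *$c$-call* at $x$ returns $c(x)$ and some $\xi\in\partial c(x)$;
- a *$q$-call* at $y$ returns $q(y)$ and some $\zeta\in\partial q(y)$;
- an *operator call* returns $Ax$ or $A^*y$ for one chosen vector.

We count them separately. Fix positive numbers $R,L_1,L_2$ and a sequence $\sigma_1\ge\sigma_2\ge\dots\ge0$, and consider the following assumptions:

(a1) $S\neq\emptyset$ and $\|\bar z\|\le R$;

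(a2) $c$ and $q$ are convex and Lipschitz, with constants $L_1$ and $L_2$;

(a3) the singular values of $A$ satisfy $s_i(A)\le\sigma_i$ for all $i$.

The operator need not be compact. For a constant sequence, (a3) just says that $\|A\|\le\sigma_1$. Given $\varepsilon_1,\varepsilon_2>0$, we call $x$ an *$\varepsilon$-solution* if $c(x)\le\varepsilon_1$ and $q(Ax)\le\varepsilon_2$, and we put

$$\kappa_1=L_1R/\varepsilon_1,\qquad \kappa_2=L_2R/\varepsilon_2 .$$

A triple $(K,N,n)$ of nonnegative integers is *achievable* if some deterministic method returns an $\varepsilon$-solution of every problem satisfying (a1)-(a3) after at most $K$ $c$-calls, $N$ $q$-calls and $n$ operator calls. The method may know $R$, $L_i$, $\varepsilon_i$ and $(\sigma_i)$. It learns everything else through calls, and it must succeed whichever subgradients are returned. Only calls are counted.

In this paper, we prove that, for infinite-dimensional $H_1$ and $H_2$, the achievable triples of positive integers are described, up to universal constant factors, by four conditions:

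(b1) $\kappa_1^2\le K$;

(b2) $\sum_{i\ge1}\log_+(\kappa_2^2\sigma_i^2/N)\le N$;

(b3) $\kappa_2\sigma_n\le n$;

(b4) $\kappa_2^2\sigma_n^2\le N$.

No regularity of $(\sigma_i)$ is required. Each of (b1)-(b3) concerns a single resource. Our main point is that there is exactly one interaction between the resources, namely (b4). For instance, let $\sigma_i=1/i$. Then order $\kappa_2^{1/2}$ operator calls suffice, and so do order $\kappa_2^{2/3}$ $q$-calls. No deterministic method attains both orders, since $Nn^2$ must be at least of order $\kappa_2^2$. Our algorithm attains every point of this trade-off with $O(1+\kappa_1^2)$ $c$-calls.

For constant $(\sigma_i)$, the single-resource bounds are classical; see Nemirovsky and Yudin [8] and Nemirovsky [9]. In that setting, sliding methods [10, 11] separate the oracles. For related linearly constrained problems, the method of [11] uses $O(1/\varepsilon)$ operator calls together with $O(1/\varepsilon^2)$ subgradients, so no trade-off appears. Bullins *et al.* [12] recently studied the number of subgradient calls alone, for a geometry known in advance. Their result for Sobolev balls corresponds to (b2) with $\sigma_i=i^{-a}$, $0<a\le1/2$, up to logarithmic factors. Gladin [13] gave a cutting-plane method that adapts to an unknown dimension. These works do not determine the joint region.

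Our proof builds on several known ideas. Lemma 2.2 is a dimension-free analogue of the volume inequality behind the method of inscribed ellipsoids [14]. Its objective and constraints are those of confidence-weighted learning [15], and log-determinant estimates are familiar from the second-order perceptron [16]. The device of improving a low-rank model of a matrix whenever a step fails appears in [17]. We also use the averaging of orthogonal residuals, known from Krylov methods [18], and an invariant of estimate-sequence type [19]. The resisting oracles in the lower bound are adapted from [8, 9, 20].

## 2. Preliminary

In this section, $H$ is a real Hilbert space. We write $\log_+s=\log\max\{s,1\}$, and $a\otimes a$ for the operator $u\mapsto\langle a,u\rangle a$. The singular values of a bounded operator are

$$s_i(A)=\inf\{\|A-A'\|:\operatorname{rank}A'<i\}.$$

Clearly, $s_i(AP)\le s_i(A)$ for every orthogonal projection $P$. Also, $s_n(A)\ge\gamma$ whenever $\|Av\|\ge\gamma\|v\|$ on an $n$-dimensional subspace.

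Let $\mathcal P$ be the set of positive definite self-adjoint operators $\Sigma$ on $H$ such that $\Sigma-I$ has finite rank. For $\Sigma\in\mathcal P$, put

$$D(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma .$$

This is the sum of the nonnegative numbers $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $\Sigma$. For a list $a=(a_1,\dots,a_m)$ of nonzero vectors and $\delta\in\mathbb R^m$, define the barrier

$$b(a;\delta)=\inf\big\{D(\Sigma):\Sigma\in\mathcal P,\ \langle a_j,\Sigma a_j\rangle^{1/2}\le\delta_j\ \ (1\le j\le m)\big\}, \tag{2.1}$$

with $\inf\emptyset=+\infty$. It is zero for the empty list, and it does not decrease when a constraint is appended.

**Lemma 2.1.** *The barrier has the following properties.*

(i) *If $\delta_j\ge\delta_0>0$ for all $j$, then $b(a;\delta)\le\log\det\big(I+\delta_0^{-2}\sum_ja_j\otimes a_j\big)$.*

(ii) *The function $b(a;\cdot)$ is convex and lower semi-continuous.*

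(iii) *If $P$ is an orthogonal projection and all $Pa_j$ are nonzero, then $b(Pa_1,\dots,Pa_m;\delta)\le b(a;\delta)$.*

*Proof.* (i) Take $\Sigma=(I+\delta_0^{-2}\sum_ja_j\otimes a_j)^{-1}$. Then $\operatorname{tr}(\Sigma-I)\le0$. Since $\Sigma\preceq(I+\delta_0^{-2}a_j\otimes a_j)^{-1}$, we also have $\langle a_j,\Sigma a_j\rangle\le\delta_0^2$.

(ii) In terms of $T=\Sigma^{1/2}$, the constraints $\|Ta_j\|\le\delta_j$ are jointly convex in $(T,\delta)$, and the objective $\operatorname{tr}(T^2-I)-2\log\det T$ is convex. Hence $b(a;\cdot)$ is convex. By (i), it is finite, and therefore continuous, on $(0,\infty)^m$. It equals $+\infty$ elsewhere. Every admissible $\Sigma$ has an eigenvalue at most $\delta_j^2/\|a_j\|^2$, so $b(a;\delta)\to\infty$ as $\min_j\delta_j\downarrow0$. This gives lower semi-continuity.

(iii) Let $\Sigma=(I+M)^{-1}$ be admissible for $a$, and put $\Sigma'=(I+PMP)^{-1}\in\mathcal P$. Then

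$$\langle Pa_j,\Sigma'Pa_j\rangle=\sup_h\big\{2\langle a_j,Ph\rangle-\langle Ph,\Sigma^{-1}Ph\rangle-\|h-Ph\|^2\big\}\le\langle a_j,\Sigma a_j\rangle .$$

Moreover, $D(\Sigma)$ is the sum of $g(\lambda)=\log(1+\lambda)-\lambda/(1+\lambda)$ over the eigenvalues of $M$. The function $g$ decreases on $(-1,0]$, vanishes at $0$, and increases on $[0,\infty)$. By the min-max principle, the $i$-th largest positive eigenvalue of $PMP$ is at most that of $M$. The same holds for $-M$. Hence $D(\Sigma')\le D(\Sigma)$. □

The next lemma shows that a cut through the current minimizer gives a fixed amount of progress, whatever its direction.

**Lemma 2.2.** *Let $t>0$, let $\Omega\subset H$ be convex, and let $\ell_j(u)=\beta_j-\langle a_j,u\rangle$ with $a_j\ne0$ for $1\le j\le m+1$. For $i=m,m+1$, put*

$$\psi_i(u)=\|u\|^2+t\,b\big(a_1,\dots,a_i;\ t^{-1/2}\ell_1(u),\dots,t^{-1/2}\ell_i(u)\big).$$

*Suppose that $u_0$ minimizes $\psi_m$ on $\Omega$ with a finite value, and that $\ell_{m+1}(u_0)\le0$. Then $\psi_{m+1}\ge\psi_m(u_0)+t/5$ on $\Omega$.*

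*Proof.* After dividing $u$ and all $\beta_j$ by $\sqrt t$, we may take $t=1$. Let $u_1\in\Omega$ satisfy $\psi_{m+1}(u_1)<\infty$. Let $\Sigma_0$ and $\Sigma_1$ be admissible in the definitions of $\psi_m(u_0)$ and $\psi_{m+1}(u_1)$, respectively. We work in a finite-dimensional subspace containing $u_0$, $u_1$, all $a_j$, and the ranges of $\Sigma_0-I$ and $\Sigma_1-I$. Operators on this subspace are extended by the identity. Put

$$T=\Sigma_0^{1/2},\quad \Lambda=(T^{-1}\Sigma_1T^{-1})^{1/2},\quad G=T\Lambda T,\quad u=\frac{u_0+u_1}2,\quad v=\frac{u_1-u_0}2,$$

and consider

$$\Sigma'=G+v\otimes v,\qquad \Sigma''=\tfrac14T(I+\Lambda)^2T .$$

For $j\le m$, we have $\|Ta_j\|\le\ell_j(u_0)$ and $\|\Lambda Ta_j\|\le\ell_j(u_1)$. Hence

$$\langle a_j,Ga_j\rangle\le\ell_j(u_0)\ell_j(u_1)=\ell_j(u)^2-\langle a_j,v\rangle^2,\qquad \tfrac12\|(I+\Lambda)Ta_j\|\le\ell_j(u).$$

Thus both $\Sigma'$ and $\Sigma''$ are admissible for $\psi_m(u)$. Since $\Lambda\preceq\frac14(I+\Lambda)^2\preceq\frac12(I+\Lambda^2)$ and $\|u\|^2+\|v\|^2=\frac12(\|u_0\|^2+\|u_1\|^2)$, both satisfy

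$$\|u\|^2+\operatorname{tr}(\Sigma-I)\le\frac12\sum_{i=0}^1\big(\|u_i\|^2+\operatorname{tr}(\Sigma_i-I)\big). \tag{2.2}$$

We claim that one of them has determinant at least $\frac98\det G$. Let $\lambda_i$ be the eigenvalues of $\Lambda$. If some $\lambda_i\le1/2$, then

$$\frac{\det\Sigma''}{\det G}=\prod_i\frac{(1+\lambda_i)^2}{4\lambda_i}\ge\frac98 .$$

Otherwise, $G\preceq2\Sigma_1$. With $a=a_{m+1}$, we have $-2\langle a,v\rangle=\ell_{m+1}(u_1)-\ell_{m+1}(u_0)\ge\langle a,\Sigma_1a\rangle^{1/2}$. Therefore

$$\frac{\det\Sigma'}{\det G}=1+\langle v,G^{-1}v\rangle\ge1+\frac{\langle a,v\rangle^2}{\langle a,Ga\rangle}\ge\frac98 ,$$

which proves the claim.

Now $\det G=(\det\Sigma_0\det\Sigma_1)^{1/2}$. Combining the claim with (2.2) and taking infima over $\Sigma_0$ and $\Sigma_1$, we obtain

$$\psi_m(u_0)\le\psi_m(u)\le\tfrac12\psi_m(u_0)+\tfrac12\psi_{m+1}(u_1)-\log\tfrac98 .$$

Since $2\log\frac98>\frac15$, the lemma follows. □

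The last lemma of this section is a version of the nested-interval construction of [8, 20] with unequal side lengths.

**Lemma 2.3.** *Let $w_1,\dots,w_d\in H$ be orthonormal, let $L,\varepsilon>0$, and let $h_1,\dots,h_d\ge0$. Let $m_i$ be the least nonnegative integer with $Lh_i\le3\cdot9^{m_i}\varepsilon$, and suppose that $M=\sum_im_i\ge1$. Then up to $M$ adaptively chosen calls can be answered with values greater than $\varepsilon$, in such a way that the answers are values and subgradients of an $L$-Lipschitz convex function $g$ satisfying $g(\sum_i\theta_iw_i)\le0$ for some $|\theta_i|\le h_i$.*

*Proof.* For signs $\omega_{ij}$, $1\le j\le m_i$, put $\theta_{ij}=2h_i\sum_{l\le j}\omega_{il}3^{-l}$, with $\theta_{i0}=0$. Define

$$g_{ij}(y)=3^{1-j}L\big(3^{-j}h_i-\omega_{ij}(\langle y,w_i\rangle-\theta_{i,j-1})\big),\qquad g=\max_{i,j}g_{ij}.$$

The function $g$ is convex and $L$-Lipschitz. The numbers $\theta_i=\theta_{i,m_i}$ satisfy $|\theta_i|\le h_i$ and $\omega_{ij}(\theta_i-\theta_{i,j-1})\ge3^{-j}h_i$. Hence $g(\sum_i\theta_iw_i)\le0$ for every choice of signs.

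For $j\le m_i$, the quantity

$$U_{ij}(y)=3^{1-j}L\big(3^{-j}h_i+|\langle y,w_i\rangle-\theta_{i,j-1}|\big)$$

exceeds $\varepsilon$ and depends only on the signs $\omega_{il}$ with $l<j$. Since $|\theta_{i,l-1}-\theta_{i,j-1}|\le3h_i(3^{-j}-3^{-l})$ for $l>j$, we have $g_{il}\le U_{ij}$ for all $l\ge j$.

We fix one sign per call. At a call $y$, consider the indices $i$ that still have a free sign, and let $j(i)$ be the first free position. Choose $i$ maximizing $U_{i,j(i)}(y)$, and fix $\omega_{i,j(i)}$ so that $g_{i,j(i)}(y)=U_{i,j(i)}(y)$. Whatever the remaining signs are, $g(y)$ exceeds $\varepsilon$ and is attained by a piece that is already determined. We return the value and gradient of that piece. After the last call, the free signs are fixed arbitrarily. □

## 3. Convergence analysis

We first describe the algorithm. It works in rounds. During a round, $A$ is replaced by a known finite-rank model $B$, and only $c$ and $q$ are called. The true operator is called at the end of the round.

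Assume (a1) and (a2). The inputs are $R$, $L_i$, $\varepsilon_i$, integers $1\le n\le N$, and an integer $k\ge1$ that controls the norm of the output. Put

$$\nu=\frac{\min\{n,\sqrt N\}}{\kappa_2},\quad \tau=3\nu,\quad \Delta=\frac{R^2}{2kn},\quad t=\frac{R^2}{5000kN},\quad \rho=\frac{\varepsilon_1}{2L_1}. \tag{3.1}$$

The algorithm stores:

- finite-dimensional subspaces $V\subset H_1$ and $W\subset H_2$, such that $A^*W\subset V$ and $A$ is known on $V$;
- a polyhedron $X\supset C$;
- a list of pairs $(y^j,\zeta^j)$, $1\le j\le m$, with $q(y^j)>\varepsilon_2/2$ and $\zeta^j\in\partial q(y^j)$;
- a level $\phi\ge0$.

Initially, $V=\{0\}$, $W=\{0\}$, $X=H_1$, $m=0$ and $\phi=0$. By (a1), each $\zeta^j$ is nonzero. From the current data, we form

$$B=AP_V,\qquad a_j=(B^*\zeta^j,\tau\zeta^j)\in H_1\times H_2,\qquad \Omega=\{(x,y):x\in X,\ y-Bx\perp W\},$$

and

$$F(x,y)=\|x\|^2+t\,b\Big(a;\big(t^{-1/2}\langle\zeta^j,y^j-y\rangle\big)_{j\le m}\Big),\qquad \Psi(x,y)=F(x,y)+\frac{\|y-Bx\|^2}{\tau^2}.$$

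**Algorithm 3.1.** Each round consists of the following steps.

*Step 1.* Compute the minimizer $(x,y)$ of $\Psi$ on $\Omega$, and put $\psi=\Psi(x,y)$. If $\psi\ge\phi+\Delta$, call the round *full* and go to Step 4.

*Step 2.* If $x$ is within distance $\rho$ of the point of the latest $c$-call, go to Step 3. Otherwise, call $c$ at $x$ and obtain $\xi$. If $c(x)>\varepsilon_1/2$, intersect $X$ with $\{x':c(x)+\langle\xi,x'-x\rangle\le0\}$ and return to Step 1.

*Step 3.* Call $q$ at $y$ and obtain $\zeta$. If $q(y)>\varepsilon_2/2$, append $(y,\zeta)$ to the list and return to Step 1. Otherwise, call the round *accepted*.

*Step 4.* Compute

$$e=y-Bx,\qquad r=y-Ax,\qquad v_e=(I-P_V)A^*e,\qquad v_r=(I-P_V)A^*r .$$

Call the round *regular* if $\|v_e\|\le\nu\|e\|$ and $\|v_r\|\le\nu\|r\|$. In that case, replace $\phi$ by $\phi^+=(\phi+\psi)/2$. In every case, replace $W$ and $V$ by

$$W^+=W+\operatorname{span}\{e,r,Av_e,Av_r\},\qquad V^+=V+\operatorname{span}\{x\}+A^*W^+ .$$

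*Step 5.* Stop without output unless the updated vectors $a_j$ satisfy

$$\log\det\Big(I+\frac{4t}{\varepsilon_2^2}\sum_{j\le m}a_j\otimes a_j\Big)\le2500N. \tag{3.2}$$

If $12n$ rounds have been both accepted and regular, return the mean $\hat x$ of their final points $x$. Otherwise, stop without output if $19kn$ rounds have been completed, and begin a new round if not.

We record some immediate properties. Since $A^*W\subset V$, we have $(A-B)x\perp W$ for all $x$. Hence

$$\Omega=\{(x,y):x\in X,\ y-Ax\perp W\}. \tag{3.3}$$

Thus $\Omega$ only shrinks during the run and always contains $(\bar z,A\bar z)$. Also, the vectors $e$ and $r$ of Step 4 are orthogonal to $W$.

The function $F$ never decreases during the run. This is clear when a pair is appended. When $V$ grows, the old $a_j=(P_VA^*\zeta^j,\tau\zeta^j)$ are the images of the new ones under one orthogonal projection, and Lemma 2.1(iii) applies.

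Next, $\langle\zeta^j,y^j-A\bar z\rangle\ge q(y^j)-q(A\bar z)>\varepsilon_2/2$. By Lemma 2.1(i), $F(\bar z,A\bar z)$ is always finite, and (3.2) implies

$$F(\bar z,A\bar z)\le\|\bar z\|^2+\frac{R^2}{2k}. \tag{3.4}$$

Finally, in the variable $u=(x,(y-Bx)/\tau)$, we have $\langle\zeta^j,y\rangle=\langle a_j,u\rangle$. So $\Psi$ is the function $\psi_m$ of Lemma 2.2. It is the sum of $\|u\|^2$ and a proper lower semi-continuous convex function. Hence the minimizer in Step 1 exists, is unique, and satisfies

$$\Psi(x',y')\ge\psi+\|x'-x\|^2+\tau^{-2}\|(y'-Bx')-(y-Bx)\|^2\quad\text{for all }(x',y')\in\Omega. \tag{3.5}$$

The following lemma transfers the progress made with the model $B$ to the true problem.

**Lemma 3.1.** *Let $p$ be the final point $x$ of the latest regular round, with $p=0$ if there is none. Then, throughout the run,*

$$F(x',y')\ge\phi+\tfrac12\|x'-p\|^2\quad\text{for all }(x',y')\in\Omega, \tag{3.6}$$

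*and the same holds with any earlier pair $(\phi,p)$. In a regular round,*

$$\|r\|^2\le22\nu^2(\phi^+-\phi). \tag{3.7}$$

*Proof.* Inequality (3.6) holds initially. For a fixed pair $(\phi,p)$, it persists because $F$ grows and $\Omega$ shrinks. It remains to consider the update in a regular round. Note that $p\in V$. By (3.6),

$$d:=\psi-\phi\ge\tfrac12\|x-p\|^2+\tau^{-2}\|e\|^2. \tag{3.8}$$

Let $(x',y')$ belong to the updated set $\Omega^+$, and put $e'=y'-Bx'$ with the old $B$. Since $e\in W^+$, formula (3.3) gives $\langle e,y'-Ax'\rangle=0$. As $v_e\perp V$, it follows that

$$\langle e,e'\rangle=\langle e,(A-B)x'\rangle=\langle v_e,x'-p\rangle\le\tfrac\tau3\|e\|\,\|x'-p\| .$$

Subtracting $\tau^{-2}\|e'\|^2$ from (3.5) and using (3.8), we obtain, for the old $F$,

$$\begin{aligned}F(x',y')&\ge\psi+\|x'-x\|^2+\tau^{-2}\big(\|e\|^2-2\langle e,e'\rangle\big)\\&\ge\psi+\|x'-x\|^2-\tfrac19\|x'-p\|^2\\&\ge\psi+\tfrac79\|x'-x\|^2-\tfrac29\|x-p\|^2\\&\ge\psi-\tfrac12d+\tfrac12\|x'-x\|^2 .\end{aligned}$$

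The updated $F$ is at least the old one, and $\psi-d/2=\phi^+$. This proves (3.6) for the pair $(\phi^+,x)$.

Since $r=e-(A-B)x$, we also have

$$\|r\|^2=\langle r,e\rangle-\langle v_r,x-p\rangle\le\|r\|\big(\|e\|+\nu\|x-p\|\big).$$

The Cauchy-Schwarz inequality and (3.8) give $\|r\|^2\le(\tau^2+2\nu^2)d=11\nu^2d$, which is (3.7). □

In particular, $\phi$ is nondecreasing. By (3.4) and (3.6), initially and whenever the test (3.2) has just been passed,

$$\phi\le\|\bar z\|^2+\frac{R^2}{2k}\le\frac32R^2. \tag{3.9}$$

**Lemma 3.2.** *Algorithm 3.1 stops after at most $1+366\kappa_1^2$ $c$-calls, $285000\,kN$ $q$-calls and $171\,kn$ operator calls.*

*Proof.* There are at most $J=19kn$ rounds, and $J\Delta=\frac{19}2R^2$. Within a round, $\psi$ is nondecreasing. By (3.6) and Step 1, it lies in $[\phi,\phi+\Delta)$ at every call of $c$ or $q$.

We first count the $q$-calls. Each one, except possibly the last of its round, appends a pair. By Lemma 2.2, this raises $\psi$ by at least $t/5$. Since $t\le\Delta$, a round contains at most $1+5\Delta/t\le6\Delta/t$ $q$-calls. The total is at most

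$$6J\Delta/t=57R^2/t=285000\,kN. \tag{3.10}$$

Next, let $x$ and $x'$ be the points of two consecutive $c$-calls, with minimal values $\psi$ and $\psi'$. Step 2 ensures that $\|x'-x\|>\rho$. If the calls belong to the same round, then (3.5) gives $\|x'-x\|^2\le\psi'-\psi$. These terms add up to at most $\Delta$ in each round. In particular, every round is finite.

Suppose instead that the calls belong to different rounds, with levels $\phi\le\phi'$. We apply (3.6) at both calls, with the pair $(\phi,p)$ of the earlier one. This gives $\|x-p\|^2\le2\Delta$ and $\|x'-p\|^2\le2(\phi'-\phi+\Delta)$, so

$$\|x'-x\|^2\le8\Delta+4(\phi'-\phi).$$

By (3.9), the sum of $\|x'-x\|^2$ over all consecutive $c$-calls is at most $9J\Delta+6R^2=\frac{183}2R^2$. Since $R^2/\rho^2=4\kappa_1^2$, there are at most $1+366\kappa_1^2$ $c$-calls.

Finally, Step 4 needs $Ax$ and, for $w\in\{e,r\}$, the vectors $A^*w$, $Av_w$, $A^*Av_w$ and $AA^*Av_w$. These determine $W^+$, $V^+$ and the restriction of $A$ to $V^+$. No other step calls the operator, so there are at most $9J=171kn$ operator calls. □

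The singular values enter the upper bound only through the next lemma.

**Lemma 3.3.** *Suppose that* (a3) *and* (b2)-(b4) *hold. Then fewer than $n$ rounds are irregular, and the test* (3.2) *is always passed.*

*Proof.* Suppose that there are $n$ irregular rounds. Let $V_i$ and $W_i$ be the subspaces during the $i$-th of them. Normalizing $e$ or $r$, we obtain a unit vector $w_i\perp W_i$ such that $v_i=(I-P_{V_i})A^*w_i$ has norm greater than $\nu$. For $i<j$, Step 4 gives

$$w_i,\ Av_i\in W_j,\qquad v_i,\ A^*w_i\in V_j .$$

Since $w_j\perp W_j$ and $v_j\perp V_j$, the $w_i$ are orthonormal, the $v_i$ are orthogonal, and $\langle Av_i,w_j\rangle=0$ for $i\ne j$. Also, $\langle Av_i,w_i\rangle=\|v_i\|^2$. For $v=\sum_i\alpha_iv_i$, Bessel's inequality yields

$$\|Av\|^2\ge\sum_i\alpha_i^2\|v_i\|^4\ge\big(\min_i\|v_i\|^2\big)\|v\|^2 .$$

Hence $s_n(A)>\nu$. This is impossible, because (b3) and (b4) say that $\sigma_n\le\nu$.

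For the second assertion, put $\lambda=\sqrt N/\kappa_2$ and $\mu=4t/\varepsilon_2^2$. Take a singular value decomposition $B^*\zeta=\sum_i\beta_i\langle\zeta,g_i\rangle f_i$, a finite sum with $0<\beta_i\le\sigma_i$. Let $T$ be the operator on $H_1\times H_2$ that multiplies each $(f_i,0)$ by $\min\{1,\lambda/\beta_i\}$ and fixes their orthogonal complement. Since $\tau\le3\lambda$ and $\|\zeta^j\|\le L_2$, we have $\|Ta_j\|^2\le10\lambda^2L_2^2$. Using $\log\det Y\le\operatorname{tr}(Y-I)$ and $T^2\preceq I$, we get

$$\begin{aligned}\log\det\Big(I+\mu\sum_ja_j\otimes a_j\Big)&=\log\det\Big(T^2+\mu\sum_jTa_j\otimes Ta_j\Big)-2\log\det T\\&\le10\mu m\lambda^2L_2^2+\sum_i\log_+(\sigma_i^2/\lambda^2).\end{aligned}$$

By (3.10), $m\le57R^2/t$, so the first term is at most $2280N$. The second is at most $N$ by (b2). Thus (3.2) holds. □

The next lemma is the source of the trade-off. It says that a deterministic method with $n$ operator calls cannot benefit from any decay of the singular values beyond the index $n+2$.

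**Lemma 3.4.** *If $(K,N,n)$ is achievable for the sequence $(\sigma_i)$, then it is achievable for the constant sequence with value $\sigma_{n+2}$.*

*Proof.* Take a method that achieves the triple for $(\sigma_i)$. By stopping it if necessary, we may assume that it respects its budgets and returns a point on every input. Run it on a problem satisfying (a1), (a2) and $\|A\|\le\sigma_{n+2}$, and let $\hat x$ be the output.

Let $E\subset H_1$ be spanned by $\bar z$, $\hat x$, the arguments of the calls to $A$, and the answers of the calls to $A^*$. The operator $A'=AP_E$ has rank at most $n+2$ and norm at most $\sigma_{n+2}$, so it satisfies (a3). The problem $(c,q,A')$ is solved by $\bar z$, and all the answers of the run are valid for it. Hence $\hat x$ is an $\varepsilon$-solution of this problem. Since $A'\hat x=A\hat x$, it is also an $\varepsilon$-solution of the original one. □

We can now prove the two main theorems.

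**Theorem 3.1.** *Let $H_1$ and $H_2$ have any dimension, and assume* (a1) *and* (a2). *Let $1\le n\le N$ and $k\ge1$ be integers. Then:*

(i) *Algorithm 3.1 makes at most $1+366\kappa_1^2$ $c$-calls, $285000\,kN$ $q$-calls and $171\,kn$ operator calls;*

(ii) *any point $\hat x$ that it returns is an $\varepsilon$-solution with $\|\hat x\|^2\le\|\bar z\|^2+R^2/k$;*

(iii) *it returns a point whenever* (a3) *and* (b2)-(b4) *hold.*

*Proof.* Assertion (i) is Lemma 3.2.

For (ii), we first show that every $x$ reaching Step 3 satisfies $c(x)\le\varepsilon_1$. This is clear if $c$ has just been called at $x$. Otherwise, $\|x-x'\|\le\rho$, where $x'$ is the point of the latest $c$-call. If $c(x')$ exceeded $\varepsilon_1/2$, the corresponding half-space would contain $x$. That would give $c(x')\le L_1\|x-x'\|\le\varepsilon_1/2$, a contradiction. Hence $c(x)\le c(x')+L_1\rho\le\varepsilon_1$.

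Together with (3.9), this shows that the final pair of each accepted round satisfies

$$c(x)\le\varepsilon_1,\qquad q(y)\le\varepsilon_2/2,\qquad \|x\|^2\le\phi+\Delta\le\|\bar z\|^2+R^2/k .$$

By convexity, the same holds for the mean $(\hat x,\hat y)$ over the $12n$ rounds that are accepted and regular. The residuals $r$ of different rounds are mutually orthogonal, since $r\perp W$ and $r\in W^+$. By (3.7) and (3.9),

$$\|\hat y-A\hat x\|=\frac1{12n}\Big(\sum\|r\|^2\Big)^{1/2}\le\frac{\sqrt{33}\,\nu R}{12n}\le\frac{R}{2\kappa_2}=\frac{\varepsilon_2}{2L_2}.$$

Consequently, $q(A\hat x)\le\varepsilon_2$.

For (iii), Lemma 3.3 shows that the test (3.2) is always passed and that fewer than $n$ rounds are irregular. A round that is full and regular raises $\phi$ by at least $\Delta/2$. By (3.9), there are at most $6kn$ such rounds. Since $n+6kn+12n\le19kn$, the algorithm collects $12n$ accepted regular rounds within its limit. □

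**Remark 3.1.** Algorithm 3.1 uses neither $\|A\|$ nor $(\sigma_i)$. If suitable budgets are not known, one may fix an integer ratio $N/n$ and try $n=1,2,4,\dots$ until a point is returned. With $\sigma_i=s_i(A)$, conditions (b2)-(b4) hold along this ray for all $n$ from some least value $n^*$ onward. The search therefore ends for every bounded $A$. Its $q$-calls and operator calls total at most four times the bounds for $n^*$. The bound on the $c$-calls is multiplied by at most $2+\log_2n^*$.

**Corollary 3.1.** *Assume* (a1) *and* (a2). *Let $\hat x^l$ be the points returned by a sequence of such searches, along which $\varepsilon_1\to0$, $\varepsilon_2\to0$ and $k\to\infty$, however slowly. Then $\hat x^l$ converges strongly to $\bar z$.*

*Proof.* By Theorem 3.1(ii), $\limsup_l\|\hat x^l\|\le\|\bar z\|$. Since $c$ and $q\circ A$ are weakly lower semi-continuous, every weak cluster point of $\{\hat x^l\}$ lies in $S$. Its norm is at most $\|\bar z\|$, so it equals $\bar z$. Thus $\hat x^l$ converges weakly to $\bar z$, and the bound on the norms gives strong convergence. □

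**Theorem 3.2.** *Let $H_1$ and $H_2$ be infinite-dimensional, and let $(\sigma_i)$ be any nonincreasing nonnegative sequence. For deterministic methods on the class* (a1)-(a3), *the following hold.*

(i) *If positive integers $(K,N,n)$ satisfy* (b1)-(b4), *then $(367K,\ 855000N,\ 171n)$ is achievable.*

(ii) *If $(K,N,n)$ is achievable, then $(9K+9,\ 9N+9,\ 2n+2)$ satisfies* (b1)-(b4).

*Proof.* (i) Each of the first $N$ terms in (b2) is at least $\log_+(\kappa_2^2\sigma_N^2/N)$. Hence $\kappa_2^2\sigma_N^2\le3N$. It follows that $N'=3N$ and $n'=\min\{n,3N\}$ also satisfy (b2)-(b4). We apply Theorem 3.1 with $N'$, $n'$ and $k=1$.

(ii) We first prove (b1). Take $A=0$ and $q=0$. Apply Lemma 2.3 in $H_1$ with $d=K+1$, $h_i=R/\sqrt d$, $L=L_1$ and $\varepsilon=\varepsilon_1$. If $\kappa_1^2>9d$, then every $m_i$ is positive. The $c$-calls, and one more call at the output, can then all be answered with values greater than $\varepsilon_1$. The resulting function $c$ is nonpositive at a point of norm at most $R$, so the method fails on a problem of the class. Hence $\kappa_1^2\le9K+9$.

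We next prove (b2). Put $d=N+1$, and choose orthonormal systems $(v_i)_{i\le d}$ in $H_1$ and $(w_i)_{i\le d}$ in $H_2$. Take $c=0$ and $Ax=\sum_{i\le d}\sigma_i\langle x,v_i\rangle w_i$. Apply Lemma 2.3 in $H_2$ with $h_i=\sigma_iR/\sqrt d$, $L=L_2$ and $\varepsilon=\varepsilon_2$. Every point $\sum_i\theta_iw_i$ with $|\theta_i|\le h_i$ equals $Az$ for some $\|z\|\le R$. If $\sum_im_i\ge N+1$, the $q$-calls and one more call at $A\hat x$ could all be answered with values greater than $\varepsilon_2$. Hence $\sum_im_i\le N<d$. As the $m_i$ are nonincreasing, this forces $m_d=0$, that is,

$$\kappa_2^2\sigma_{N+1}^2\le9N+9. \tag{3.11}$$

Thus the terms with $i\ge d$ vanish in the following sum, and

$$\sum_{i\ge1}\log_+\frac{\kappa_2^2\sigma_i^2}{9N+9}\le\sum_{i\le d}m_i\log81\le9N+9 .$$

Now put $\gamma=\sigma_{n+2}$, so that $\sigma_{2n+2}\le\gamma$. By Lemma 3.4, the triple is achievable for the constant sequence $\gamma$. Inequality (3.11) for that sequence reads $\kappa_2^2\gamma^2\le9N+9$. This proves (b4).

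It remains to prove (b3). We again use a method that achieves the triple for the constant sequence $\gamma$, and we may assume that it makes exactly $n$ operator calls. Put $d=n+1$ and $\beta=\gamma R/(2\sqrt d)$. Fix a unit vector $w_0\in H_2$, and take

$$c=0,\qquad q(y)=L_2\|y-\beta w_0\|,\qquad Ax=\frac\gamma2\sum_{j=1}^d\langle x,v_j\rangle(w_{j-1}-w_j),$$

where $w_d=0$. The orthonormal systems $v_1,\dots,v_d$ and $w_0,\dots,w_{d-1}$ are built during the run. At the $l$-th operator call, choose unit vectors $v_l$ and $w_l$ orthogonal to their predecessors and to the arguments of the first $l$ operator calls, in the respective spaces. At the end, choose $v_d$ in the same way and also orthogonal to the output $\hat x$. The terms with $j>l$ do not contribute to the $l$-th answer, so the construction is consistent.

We have $\|A\|\le\gamma$. The point $z=Rd^{-1/2}\sum_jv_j$ has norm $R$ and satisfies $Az=\beta w_0$. Since $\hat x\perp v_d$, the vector $A\hat x$ is orthogonal to $w_0+\dots+w_{d-1}$. Therefore

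$$\varepsilon_2\ge q(A\hat x)\ge\frac{L_2\beta}{\sqrt d}=\frac{L_2\gamma R}{2n+2}.$$

Hence $\kappa_2\sigma_{2n+2}\le\kappa_2\gamma\le2n+2$, which completes the proof. □

**Remark 3.2.** An iteration of (1.3) makes one $c$-call, one $q$-call and two operator calls. By Theorem 3.2(ii), it needs at least $\kappa_1^2/9-1$ iterations in the worst case. This holds for every deterministic choice of its parameters and for every sequence $(\sigma_i)$. Thus no choice of inertia gives (1.3) the savings of Theorem 3.1, which come from calling the three oracles at different frequencies.

**Remark 3.3.** The results concern the numbers of calls, and the constants have not been optimized. In Step 1, both $u$ and $\Sigma-I$ may be restricted to the span of finitely many known vectors. Step 1 is therefore a finite-dimensional convex program that needs no calls. Its size grows during the run, and we assume that it is solved exactly. We do not know whether (b4) remains necessary for randomized methods.

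## 4. Demonstration examples

We now evaluate the region (b1)-(b4) for several sequences. Throughout, the spaces are infinite-dimensional, $R=L_1=L_2=1$, and $\varepsilon_1=\varepsilon_2=\varepsilon\to0$. The optimal number of $c$-calls is then of order $\varepsilon^{-2}$ in every case.

**Example 4.1.** Let $\sigma_i=i^{-a}$ with $a>0$, and put $i_0=(\varepsilon^2N)^{-1/(2a)}$. The sum in (b2) equals $2a\sum_{i\le i_0}\log(i_0/i)$, which is of order $i_0$ when $i_0\ge2$. Up to constants depending on $a$, conditions (b2)-(b4) become

$$N\gtrsim\varepsilon^{-2/(2a+1)},\qquad n\gtrsim\varepsilon^{-1/(a+1)},\qquad Nn^{2a}\gtrsim\varepsilon^{-2}.$$

The optimal pairs therefore form the curve

$$n\asymp\varepsilon^{-\theta},\qquad N\asymp\varepsilon^{-(2-2a\theta)},\qquad \frac1{a+1}\le\theta\le\frac2{2a+1}.$$

This interval is nondegenerate for every $a>0$. Hence no deterministic method is of optimal order in both resources on this class.

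The class with $a=1$ contains the integration operator on $L^2(0,1)$, whose singular values are $2/((2i-1)\pi)$. For this class, the worst-case orders are as follows.

| Method | $c$-calls | $q$-calls | Operator calls |
|---|---|---|---|
| Scheme (1.3), lower bound | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Algorithm 3.1, fewest operator calls | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| Algorithm 3.1, fewest $q$-calls | $\varepsilon^{-2}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ |

**Example 4.2.** The trade-off disappears at both extremes of decay. In each of the following cases, the optimal orders of all three resources are attained together.

- If $\sigma_i\equiv1$, then (b4) coincides with (b2). The optimal orders are $N\asymp\varepsilon^{-2}$ and $n\asymp\varepsilon^{-1}$, as for sliding methods.
- If $\sigma_i=2^{-i}$, the optimal orders are $N\asymp\log^2(1/\varepsilon)$ and $n\asymp\log(1/\varepsilon)$.
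- If $\sigma_i=1$ for $i\le d$ and $\sigma_i=0$ for $i>d$, with $d$ fixed, the optimal orders are $N\asymp d\log(1/\varepsilon)$ and $n\asymp d$. The number of operator calls then stays bounded as the tolerance tends to zero.
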